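# SEMI-RECURSIVE HAAR IDENTIFICATION OF HAMMERSTEIN SYSTEMS FROM ONE INPUT RECORD: EXACT CONDITIONS FOR CONVERGENCE WITH DATA-DRIVEN SCALES

Claude

*Autonomous unpublished manuscript*

The semi-recursive Haar estimate of a Hammerstein nonlinearity is studied for an i.i.d. input with a density and finite variance. Almost every realization of this input is shown to be a universal test signal. On that one record, the estimate converges almost surely, at almost every point, for every stable dynamics, every almost everywhere continuous nonlinearity of at most linear growth, and every strictly stationary integrable noise. The scale $K(k)$ may be any nondecreasing sequence with $K(k)\to\infty$ and $\sum 2^{-K(k)}=\infty$, and neither condition can be dropped. The scale may also depend arbitrarily on the measured outputs, provided the noise distribution satisfies an entropy condition, which is implied by a finite $L\log\log L$ moment. For every integrable distribution violating that condition, an ergodic noise and a noise-dependent scale are constructed for which the estimate diverges almost everywhere.

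**Keywords:** Hammerstein system, non-parametric recursive identification, Haar kernel, strong consistency, data-driven scale, stationary noise.

## 1. Introduction

A test signal is often drawn once, stored, and replayed on different plants. The smoothing parameter of the identification routine is then tuned by looking at the measurements. Convergence theorems usually assume the opposite order of events: the plant, the noise and the tuning are fixed first, and the input is drawn afterwards. This raises two questions:

- Can one realization of the input serve all systems and all noises?
- Which tuning rules remain reliable when they depend on the data?

We answer both for the semi-recursive Haar algorithm of Śliwiński *et al.* (2013). They proved its convergence in probability for a scale sequence fixed in advance and satisfying

$$K(k)\to\infty,\qquad \sum_{k=1}^\infty 2^{-K(k)}=\infty. \tag{1}$$

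For independent input-output pairs, conditions of this kind characterize almost sure convergence (Greblicki and Pawlak, 1987), and a first moment of the output suffices for strong consistency (Walk, 2001). The almost sure result available for Hammerstein systems is more demanding. It needs an output moment of order $s>2$ and, for $K(k)=\lfloor\alpha\log_2k\rfloor$, the inequality $\alpha<(s-2)/2s$ (Krzyżak, 1993; see Śliwiński *et al.*, 2013, Remark 5). Data-driven smoothing is usually justified by uniform-in-bandwidth theorems, such as those of Einmahl and Mason (2005). These concern batch estimates, independent data and bandwidths of order at least $(\log k)/k$.

Fixing the record creates a further difficulty. At a prescribed estimation point, the algorithm averages the noise over a sparse random set of instants. Requiring one such set to work for all stationary noises is the random ergodic problem of Bourgain (1988). The set fails even for bounded noises when the selection probabilities are $1/k$ or slightly larger (Jones *et al.*, 1999; Mondal *et al.*, 2022). For integrable noises, LaVictoire (2009) treated the probabilities $k^{-\alpha}$ with $\alpha<1/2$; see Krause and Sun (2025) and Burstein *et al.* (2026) for recent work on this endpoint.

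We show that these obstacles disappear when convergence is required at almost every point. Under the assumptions of Section 2, the results are as follows.

1. Almost every input record serves all systems, all strictly stationary integrable noises and all nondecreasing scales satisfying (1). In particular, strong consistency needs neither an additional condition on the scale nor a higher moment of the noise (Theorem 1(a)).
2. Under the entropy condition (5) on the noise distribution, a single event of probability one serves all these scales simultaneously. Any rule that produces such a scale from the data is therefore strongly consistent (Theorem 1(b)). Finite variance is more than enough.
3. Conditions (1) are necessary. So is (5), if the second statement is to hold for all ergodic noises with a given distribution (Theorem 2).

The quantifiers resemble those of the return times theorem (Bourgain, 1989), with shrinking cells in place of a fixed set. Uniformity over monotone sequences of cell sizes was studied by Boshernitzan and Chaika (2012), who ask whether almost every point is hit infinitely often. Here the hits must also be counted and must average the noise. The entropy condition comes from summing weak-type inequalities, as in Stein and Weiss (1969). Its closest relative is the ergodic counting problem, which fails in $L^1$ (Assani *et al.*, 2005) and holds in $L\log\log L$ (Demeter and Quas, 2004).

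The results have limitations. The scale is common to all estimation points, and the noise must be stationary in the strict sense. No convergence rate is claimed, and the random ergodic problem at a prescribed point is not settled here.

## 2. Problem statement

The system is

$$y_k=\sum_{i=0}^\infty\lambda_i\,m(x_{k-i})+z_k,\qquad k=1,2,\dots,$$

where $x_k=0$ for $k\le0$. The sequence $(x_1,x_2,\dots)$ is called the *record*. We assume the following.

**A1.** The record is drawn as an i.i.d. sequence with a law $P$ having a density $f$ and finite variance.

**A2.** The nonlinearity $m$ is Borel, is continuous $P$-almost everywhere, and satisfies $|m(x)|\le c_0+c_1|x|$ for some $c_0,c_1$.

**A3.** The dynamics is stable: $\sum_i|\lambda_i|<\infty$.

**A4.** The noise $(z_k)$ is strictly stationary, and $E|z_1|<\infty$.

Once the record is fixed, the noise is a process on its own probability space. Its law may be chosen with full knowledge of the record. By the ergodic theorem,

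$$\bar z=\lim_{n\to\infty}\frac1n\sum_{l\le n}z_l$$

exists almost surely. It vanishes for an ergodic zero-mean noise. The function to be recovered is the usual scaled and shifted nonlinearity

$$\mu(x)=\lambda_0m(x)+Em(x_1)\sum_{i\ge1}\lambda_i .$$

**Remark 1.** The continuity in A2 prevents $m$ from being altered on the countable set of recorded input values. Some such restriction is needed if one record is to serve all nonlinearities.

## 3. Identification algorithm

A *cell of level* $a\ge0$ is an interval $[q2^{-a},(q+1)2^{-a})$ with $q$ an integer. Let $A_a(x)$ be the cell of level $a$ containing $x$. A *scale sequence* is a nondecreasing sequence $K$ of nonnegative integers. It is *admissible* if it satisfies (1). Put

$$\phi_l(x)=1\{x_l\in A_{K(l)}(x)\},\qquad H_k=\sum_{l\le k}2^{-K(l)}.$$

**Algorithm 1** (Śliwiński *et al.*, 2013). Starting from $\kappa_0=\hat\mu_0=0$, and with $0/0=0$, compute

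$$\kappa_k(x)=\kappa_{k-1}(x)+\phi_k(x),\qquad 
\hat\mu_k(x)=\hat\mu_{k-1}(x)+\frac{\phi_k(x)}{\kappa_k(x)}\,[y_k-\hat\mu_{k-1}(x)]. \tag{2}$$

Equivalently,

$$\hat\mu_k(x)=\frac1{\kappa_k(x)}\sum_{l\le k}\phi_l(x)y_l. \tag{3}$$

Since the weights $2^{-K(l)}$ are nonincreasing, summation by parts gives, for $c_l\ge0$,

$$\sum_{l\le k}2^{-K(l)}c_l\le H_k\sup_n\frac1n\sum_{l\le n}c_l. \tag{4}$$

It also shows that, for admissible $K$, the weighted means $H_k^{-1}\sum_{l\le k}2^{-K(l)}c_l$ converge to the Cesàro limit of $(c_l)$ whenever that limit exists.

## 4. Convergence of the algorithm

For $t=0,1,\dots$, let

$$\pi_t=\Pr\{2^t<|z_1|\le2^{t+1}\},\qquad b_t=2^t\pi_t .$$

Assumption A4 gives $\sum b_t<\infty$. The *entropy condition* is

$$\sum_{t:\,b_t>0}b_t\log^+\frac1{b_t}<\infty. \tag{5}$$

Given a record and a noise path, we say that $K$ *succeeds* if, for every system satisfying A2–A3,

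$$\hat\mu_k(x)\to\mu(x)+\bar z\qquad\text{for $P$-almost all }x .$$

**Theorem 1.** *Under A1 there is a set $\mathcal X$ of records, of probability one and depending only on $f$, such that the following holds for every record in $\mathcal X$ and every noise satisfying A4.*

*(a) Each admissible scale sequence succeeds on almost every noise path.*

*(b) If (5) holds, then on almost every noise path all admissible scale sequences succeed.*

The usual formulation follows by Fubini's theorem.

**Corollary 1.** *Assume A1–A4, with an ergodic zero-mean noise independent of the input. Let $K$ be almost surely admissible. Suppose either that $K$ depends on the input alone, or that (5) holds and $K$ depends arbitrarily on all inputs and outputs. Then, with probability one, $\hat\mu_k(x)\to\mu(x)$ for $P$-almost all $x$.*

Under (5), therefore, any tuning rule can be made strongly consistent. It suffices to take its running maximum and clip it between two fixed admissible sequences.

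**Remark 2.** Condition (5) follows from $E|z_1|\log\log(3+|z_1|)<\infty$. Indeed, $\log^+(1/b_t)\le2\log(t+2)$ when $b_t\ge(t+2)^{-2}$, and the remaining terms are summable. No weight of smaller order than $\log\log$ suffices. To see this, take $b_t=1/(T\log T)$ on the blocks $T\le t<2T$, for a sufficiently sparse sequence of integers $T$.

### 4.1. Discrepancy of marked inputs

**Reduction to a bounded density.** It suffices to consider $x\in[0,1)$, since the countably many unit intervals are treated alike. Fix an integer $L\ge1$. Call a cell $B\subset[0,1)$ *heavy* if $P(B)>L|B|$. The maximal heavy cells have total length at most $1/L$. Each has $P(B)\le2L|B|$, because its parent is not heavy.

Inside each maximal heavy cell, transform the input by its conditional distribution function so that it becomes uniform on that cell. Leave it unchanged elsewhere. The transformed inputs are i.i.d., with density at most $\Lambda=2L$ on $[0,1)$. For $x$ outside the heavy cells, neither $\phi_l(x)$ nor $P(A_a(x))$ changes.

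Since $L$ is arbitrary, we may assume, in all calculations involving cell membership, that

$$P(A)\le\Lambda|A|\qquad\text{for all cells }A\subset[0,1).$$

The arguments of $m$ remain the original inputs. All norms below refer to Lebesgue measure on $[0,1)$.

**Notation.** For a set $J\subset\mathbb N$ of *marked instants*, put $J(n)=|J\cap[1,n]|$ and

$$H_k(J)=\sum_{l\in J,\,l\le k}2^{-K(l)},\qquad \kappa_k(x;J)=\sum_{l\in J,\,l\le k}\phi_l(x),$$

$$S_k(x;J)=\kappa_k(x;J)-\sum_{l\in J,\,l\le k}P(A_{K(l)}(x)).$$

Then

$$\|\kappa_k(\cdot;J)\|_1\le H_k(J),\qquad \|S_k(\cdot;J)\|_1\le2H_k(J),\qquad \kappa_k(x;J)\le|S_k(x;J)|+\Lambda H_k(J). \tag{6}$$

Let $\mathcal D_a$ be the family of cells of level $a$ in $[0,1)$. Define

$$D_A(n;J)=\sum_{l\in J,\,l\le n}\big(1_A(x_l)-P(A)\big),\qquad Q_p(a,n;J)=\sum_{A\in\mathcal D_a}|D_A(n;J)|^p .$$

The discrepancy $Q_p$ does not involve $K$. The first lemma, which is deterministic, shows that it controls all scale sequences at once.

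**Lemma 1.** *Let $1<p\le2$, $0<\gamma<p-1$ and $\alpha,\beta_0,\beta\ge0$. Suppose that, for all $a\ge0$ and $n\ge1$,*

$$Q_p(a,n;J)\le\alpha J(n)+n\big[\beta_0+\beta(n2^{-a})^\gamma\big].$$

*Then, for every scale sequence and every $k$,*

$$\|S_k(\cdot;J)\|_p^p\le C_{p,\gamma}\big[\alpha H_k(J)+\beta_0H_k+\beta H_k^{1+\gamma}\big].$$

The next two lemmas verify this hypothesis for marks generated by past inputs and by the noise. A random set $J$ is *predictable* if the event $\{l\in J\}$ is determined by $x_1,\dots,x_{l-1}$.

**Lemma 2.** *Let $J_{t,i}\subset(i,\infty)$, for $t\ge1$ and $i\ge0$, be predictable. For almost every record there is a constant $C$ such that, for all $t,i,a,n$,*

$$Q_2(a,n;J_{t,i})\le C\,t\,n\big[1+(n2^{-a})^{3/4}\big].$$

From now on, put $\delta=10^{-3}$ and $\gamma_0=1/4-\delta$.

**Lemma 3.** *Almost every record has the following two properties for every noise satisfying A4.*

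*(i) If $B$ is a Borel set and $J=\{l:z_l\in B\}$, then almost surely there is a constant $C$ such that, for all $a,n$,*

$$Q_2(a,n;J)\le Cn\big[1+(n2^{-a})^{19/20}\big].$$

*(ii) Let $J_t=\{l:2^t<|z_l|\le2^{t+1}\}$. Almost surely there are finite numbers $C$ and $Y_t\ge0$, with $\sum_t2^tY_t<\infty$, such that, for all $t,a,n$,*

$$Q_{5/4}(a,n;J_t)\le CJ_t(n)+Y_t\,n\big[1+(n2^{-a-t})^{\gamma_0}\big].$$

The lemmas are proved in Appendices A–C. We also use the maximal ergodic inequality: for a nonnegative stationary sequence $(c_l)$ and $u>0$,

$$\Pr\Big\{\sup_n\frac1n\sum_{l\le n}c_l>u\Big\}\le\frac{Ec_1}{u}. \tag{7}$$

By (7) and monotonicity in $t$,

$$Z_t:=\sup_n\frac1n\sum_{l\le n}|z_l|1\{|z_l|>2^t\}\to0\qquad\text{almost surely as }t\to\infty. \tag{8}$$

### 4.2. Proof of Theorem 1

Let $\mathcal X$ consist of the records that satisfy the following, for every unit interval and every $L$:

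- the conclusion of Lemma 3;
- the conclusion of Lemma 2 for the family $J_{t,i}=\{l>i:|x_{l-i}|>2^t\}$, $t,i\ge1$;
- the conclusion of Lemma 2 for $\mathbb N$ and, separately, for each set $\{l>i:(x_{l-1},\dots,x_{l-i})\in B\}$, where $B$ is an open box with rational corners;
- each of the latter sets has asymptotic density $P^{\otimes i}(B)$;
- $V:=\sup_n n^{-1}\sum_{l\le n}x_l^2<\infty$.

These are countably many requirements, each of probability one. Fix such a record and an admissible $K$.

**One marked set.** Suppose that $J(n)/n\to d$ and that $Q_2(a,n;J)\le Cn[1+(n2^{-a})^\gamma]$ for all $a,n$, with some $\gamma\in(0,1)$. We claim that

$$\kappa_k(x;J)/H_k\to d\,f(x)\qquad\text{for almost all }x. \tag{9}$$

Fix $\rho>1$, and let $k_j$ be the first $k$ with $H_k\ge\rho^j$. Then $H_{k_j}<\rho^j+1$. Lemma 1 gives

$$\|S_{k_j}(\cdot;J)/H_{k_j}\|_2^2\le C\rho^{-j(1-\gamma)}.$$

This is summable, so $S_{k_j}/H_{k_j}\to0$ almost everywhere. Moreover, $H_k(J)/H_k\to d$, and $2^aP(A_a(x))\to f(x)$ almost everywhere by Lebesgue's differentiation theorem. Thus (9) holds along $k_j$. Since $\kappa_k(x;J)$ and $H_k$ are nondecreasing, letting $\rho\downarrow1$ along a sequence proves (9).

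In particular, $\kappa_k(x)/H_k\to f(x)$. Hence, for $P$-almost all $x$,

$$\kappa_k(x;J)/\kappa_k(x)\to d. \tag{10}$$

From here on, take $\rho=2$, so that $2^j\le H_{k_j}\le2^{j+1}$. Let $j(k)$ be the least $j\ge0$ with $k\le k_j$. For $P$-almost all $x$ there is a finite $C(x)$ such that, whenever $\kappa_k(x)\ge1$ and $c_l\ge0$,

$$\frac1{\kappa_k(x)}\sum_{l\le k}\phi_l(x)c_l\le C(x)\,2^{-j(k)}\sum_{l\le k_{j(k)}}\phi_l(x)c_l. \tag{11}$$

**The noise-free output.** Apply (10) to the rational boxes. Note also that $\phi_l(x)=1$ forces $|x_l-x|\le2^{-K(l)}\to0$. It follows that, for $P$-almost all $x$,

$$\frac1{\kappa_k(x)}\sum_{l\le k}\phi_l(x)\,\delta_{(x_l,x_{l-1},\dots)}\ \Longrightarrow\ \delta_x\otimes P\otimes P\otimes\cdots \tag{12}$$

weakly on $\mathbb R^{\mathbb N}$. Here $\delta_u$ denotes the unit mass at $u$.

To handle an unbounded $m$ and infinitely many lags, put

$$M_{t,i}(x)=\sup_j2^{-j}\kappa_{k_j}(x;J_{t,i}),\qquad M_i=\sum_{t\ge1}2^{t+1}M_{t,i}.$$

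We have $J_{t,i}(n)\le V4^{-t}n$, so $H_k(J_{t,i})\le V4^{-t}H_k$ by (4). By (6) and Lemmas 1 and 2,

$$\|M_{t,i}\|_1\le C4^{-t}+C\sum_{j\ge0}\min\{4^{-t},\sqrt t\,2^{-j/8}\}\le Ct4^{-t}.$$

The last step splits the sum at $j=16t$. The constant does not depend on $i$, so $\sup_i\|M_i\|_1<\infty$. Consequently, for any stable dynamics, almost everywhere all $M_i(x)$ are finite and $\sum_i|\lambda_i|M_i(x)<\infty$.

By (11),

$$\frac1{\kappa_k(x)}\sum_{l\le k}\phi_l(x)|x_{l-i}|1\{|x_{l-i}|>2^s\}\le C(x)\sum_{t\ge s}2^{t+1}M_{t,i}(x).$$

The right-hand side tends to zero as $s\to\infty$. This uniform integrability, together with (12) and A2, gives, for $P$-almost all $x$,

$$\frac1{\kappa_k(x)}\sum_{l\le k}\phi_l(x)m(x_{l-i})\to
\begin{cases}m(x),&i=0,\\ Em(x_1),&i\ge1.\end{cases}$$

For $i\ge1$, the left-hand side is bounded in absolute value by $c_0+2c_1+c_1C(x)M_i(x)$. Dominated convergence in $i$ now shows that the noise-free part of (3) tends to $\mu(x)$.

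**Large noise values.** Restrict attention to noise paths on which (8) and Lemma 3 hold, and on which $\bar z$ and the densities of the sets $\{l:z_l\in B\}$ exist. Here $B$ ranges over intervals with dyadic rational endpoints. This event has probability one and does not involve $K$. Put

$$\theta_{j,t}=2^{t-j}H_{k_j}(J_t),\qquad \Theta=\sum_{j,t\ge0}2^{-\delta|j-t|/2}\,\theta_{j,t}.$$

The only difference between parts (a) and (b) is the reason why $\Theta$ is finite.

In case (a), $K$ is nonrandom once the record is fixed. Thus $E\theta_{j,t}\le2b_t$ and $E\Theta<\infty$.

In case (b), let $\eta_t=\sup_nJ_t(n)/n$. By (4), $\theta_{j,t}\le2^{t+1}\eta_t$ for every $K$. By (7),

$$E\min\{1,2^t\eta_t\}\le\int_0^1\min\{1,b_t/u\}\,du\le b_t\big(1+\log^+(1/b_t)\big).$$

So (5) gives $\sum_t2^t\eta_t<\infty$ almost surely. On this single event, $\Theta<\infty$ for all admissible $K$.

Assume now that $\Theta<\infty$. First consider the levels $t>j$. By (6), the set $\{x:\kappa_{k_j}(x;J_t)>0\}$ has measure at most $2^{j-t}\theta_{j,t}$. These measures have a finite sum over all pairs with $t>j$. Hence, for almost every $x$ and all sufficiently large $j$,

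$$\kappa_{k_j}(x;J_t)=0\qquad\text{for every }t>j. \tag{13}$$

For $t\le j$, apply Lemmas 1 and 3(ii) with $p=5/4$, $\beta_0=Y_t$ and $\beta=2^{-t\gamma_0}Y_t$. This gives

$$\|2^{t-j}S_{k_j}(\cdot;J_t)\|_p^p\le C\big[2^{-(j-t)/4}(\theta_{j,t}+2^tY_t)+2^{-\delta(j-t)}2^tY_t\big].$$

Let $R_j=\sum_{t\le j}2^{t-j}|S_{k_j}(\cdot;J_t)|$. Hölder's inequality with geometric weights yields

$$\sum_j\|R_j\|_p^p\le C\sum_j\sum_{t\le j}2^{-\delta(j-t)/2}(\theta_{j,t}+2^tY_t)<\infty .$$

Therefore $R_j\to0$ almost everywhere. By (13), (6) and (4), for almost every $x$, all large $j$ and every integer $s\ge0$,

$$2^{-j}\sum_{l\le k_j}\phi_l(x)|z_l|1\{|z_l|>2^s\}\le2R_j(x)+4\Lambda Z_s .$$

Combining this with (11), we obtain

$$\limsup_{k\to\infty}\frac1{\kappa_k(x)}\sum_{l\le k}\phi_l(x)|z_l|1\{|z_l|>2^s\}\le4\Lambda C(x)Z_s. \tag{14}$$

**Bounded noise values.** Approximate $z1\{|z|\le2^s\}$ uniformly within $2^{-s}$ by a step function $g_s(z)$ with dyadic break points. By Lemma 3(i) and (10), the local average $\kappa_k^{-1}\sum_{l\le k}\phi_lg_s(z_l)$ tends to the Cesàro limit of $g_s(z_l)$. That limit differs from $\bar z$ by at most $2^{-s}+Z_s$.

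Use (14) and let $s\to\infty$. By (8), the noise part of (3) tends to $\bar z$ for $P$-almost all $x$. ∎

## 5. Necessity of the conditions

The next theorem shows that (1) and (5) cannot be weakened. It also shows that the exceptional set of estimation points must be allowed to depend on the scale sequence.

**Theorem 2.** *Assume A1.*

*(a) For every record and every scale sequence that is not admissible, the estimate for the noise-free system $y_k=x_k$ fails to converge to $x$ at almost every $x$.*

*(b) Let $F$ be an integrable distribution violating (5). There are a stationary ergodic noise with marginal $F$ and a random admissible $K$, jointly independent of the input, with the following property. With probability one, for every system satisfying A2–A3, $\hat\mu_k(x)$ has no finite limit for $P$-almost all $x$.*

*(c) For $P$-almost every prescribed $x$, almost every record has an admissible $K$ for which $\kappa_k(x)=0$ for all $k$.*

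*Proof.* (a) If $\sum2^{-K(l)}<\infty$, then $\int\sum_l\phi_l(x)\,dx<\infty$. At almost every $x$, the estimate therefore stops at one of countably many values. If $K$ is bounded, all the estimates are constant on each cell of level $\max K$. In either case, their limit equals $x$ only on a null set.

(b) **The noise.** Let $z$ have law $F$. Choose $t_0\ge1$ with $\Pr\{|z|\le2^{t_0}\}\ge1/2$. For $t\ge t_0$, put

$$q_t=\pi_t/\Pr\{|z|\le2^{t+1}\},$$

so that $\pi_t\le q_t\le2\pi_t$. Choose numbers $\omega_t\in(0,1)$ that are rationally independent together with $1$. Require that $\omega_t\le\omega_{t-1}/(8t^2)$ for $t>t_0$, and that $\omega_t\le q_t/4$ whenever $q_t>0$.

Let $V_t$ be independent and uniform on $[0,1)$. Call the instant $l$ *$t$-active* if $(V_t-l\omega_t)\bmod1<q_t$. Label $l$ by the largest $t$ for which it is active, if there is one. This is well defined because $\sum q_t<\infty$. The label $t$ has probability

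$$q_t\prod_{s>t}(1-q_s)=\pi_t .$$

Given the labels, draw the $z_l$ independently. For label $t$, use $F$ conditioned on $2^t<|z|\le2^{t+1}$. For an unlabelled instant, use $F$ conditioned on $|z|\le2^{t_0}$.

The noise has marginal $F$. It is ergodic, being a factor of the product of an ergodic rotation and an i.i.d. sequence. At every $t$-active instant, $|z_l|>2^t$.

**The scale.** Put $n_t=\lfloor V_t/\omega_t\rfloor$. Almost surely $V_t>t^{-2}$ for all large $t$, and then $n_t\ge4n_{t-1}$. For such large $t$, define

$$K(l)=\lceil\log_2(2^{-t}n_t)\rceil,\qquad n_{t-1}<l\le n_t,$$

and let $K=0$ initially. This sequence is nondecreasing and unbounded. Stage $t$ adds between $\frac38 2^t$ and $2^t$ to $H_l$. Thus $K$ is admissible, and $H_l\le2^{t+2}$ during stage $t$, for large $t$.

The last instants of stage $t$ are $t$-active, and there are at least $\min\{q_t/(2\omega_t),n_t/2\}$ of them. Each has weight $2^{-K(l)}\ge2^{t-1}/n_t$. Their total weight is therefore at least

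$$\tfrac14\min\{1,b_t/V_t\}.$$

The variables $\min\{1,b_t/V_t\}$ are independent and bounded. Their expectations equal $b_t(1+\log(1/b_t))$ when $0<b_t\le1$, and these have an infinite sum. Hence, almost surely,

$$\sum_l2^{-K(l)}\,1\{|z_l|>H_l/4\}=\infty. \tag{15}$$

**Divergence.** Condition on the noise and on $K$. Fix $x$ with $2^aP(A_a(x))\to f(x)>0$. The variables $\phi_l(x)$ are independent. By (15) and the second Borel–Cantelli lemma, infinitely many $l$ satisfy both $\phi_l(x)=1$ and $|z_l|>H_l/4$.

By Fubini's theorem this holds almost surely for $P$-almost all $x$. By (9), we also have $\kappa_l(x)/H_l\to f(x)$ there. If the noise part of the estimate had a finite limit, (2) would force $\phi_l(x)z_l/\kappa_l(x)\to0$, a contradiction. The noise-free part converges by Theorem 1(b), applied to zero noise. So the whole estimate has no finite limit.

(c) For $P$-almost every $x$, all the numbers $P(A_a(x))$ are positive and $c_x=\sup_a2^aP(A_a(x))$ is finite. Let $K(l)$ be the least $a$ for which $A_a(x)$ contains none of $x_1,\dots,x_l$. Almost surely $K$ is finite, nondecreasing and unbounded, and $\kappa_k(x)=0$ for all $k$.

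Since $\Pr\{K(l)>a\}\le c_xl2^{-a}$, we have

$$\Pr\{l2^{-K(l)}<\varepsilon\}\le2c_x\varepsilon\qquad(0<\varepsilon<1).$$

Thus $l2^{-K(l)}\to0$ has probability zero. The terms of a convergent nonincreasing series are $o(1/l)$. Therefore $\sum2^{-K(l)}=\infty$ almost surely. ∎

**Remark 3.** The scale in part (b) anticipates large noise values. Theorem 2 concerns arbitrary dependence on the noise. It does not assert that (5) is necessary for rules restricted to past outputs.

## 6. Conclusions

For an i.i.d. input with a density and finite variance, conditions (1) characterize the nondecreasing scales for which the semi-recursive Haar algorithm converges almost everywhere. One typical input record serves all systems in A2–A3 and all strictly stationary integrable noises. The only cost of letting the scale depend on the outputs is the entropy condition (5), and that condition is exact for arbitrary dependence.

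### 6.1. Other block-oriented structures

Since (3) is linear in the output, Theorem 1 applies to a Uryson system with finitely many branches satisfying A2–A3. The limit is $\bar z$ plus the sum of the functions $\mu$ of the branches.

In a MISO system, the outputs of branches driven by stationary inputs independent of $(x_k)$ act as additional noises. Part (a) applies when they are integrable. Part (b) applies when each of them, and the external noise, satisfies (5).

The proof also covers $y_k=G(x_k,x_{k-1},\dots)+z_k$, where $G$ is bounded and continuous in the product topology. By (12), the limit is then $EG(x,x_1,x_2,\dots)+\bar z$, on the same set $\mathcal X$ of records. This includes stable Wiener and Wiener–Hammerstein systems with continuous nonlinearities and bounded inputs.

## References

Assani, I., Buczolich, Z. and Mauldin, R.D. (2005). An $L^1$ counting problem in ergodic theory, *Journal d'Analyse Mathématique* **95**: 221–241.

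von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, *Annals of Mathematical Statistics* **36**(1): 299–303.

Boshernitzan, M. and Chaika, J. (2012). Borel–Cantelli sequences, *Journal d'Analyse Mathématique* **117**: 321–345.

Bourgain, J. (1988). On the maximal ergodic theorem for certain subsets of the integers, *Israel Journal of Mathematics* **61**(1): 39–72.

Bourgain, J. (1989). Pointwise ergodic theorems for arithmetic sets, with an appendix by the author, H. Furstenberg, Y. Katznelson and D.S. Ornstein, *Publications Mathématiques de l'IHÉS* **69**: 5–45.

Burstein, W., Catani, L. and Krause, B. (2026). Pointwise convergence of random ergodic averages at the $L^1$ endpoint, arXiv:2610.04106.

Demeter, C. and Quas, A. (2004). Weak-$L^1$ estimates and ergodic theorems, *New York Journal of Mathematics* **10**: 169–174.

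Einmahl, U. and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators, *Annals of Statistics* **33**(3): 1380–1403.

Greblicki, W. and Pawlak, M. (1987). Necessary and sufficient consistency conditions for a recursive kernel regression estimate, *Journal of Multivariate Analysis* **23**(1): 67–76.

Jones, R.L., Lacey, M. and Wierdl, M. (1999). Integer sequences with big gaps and the pointwise ergodic theorem, *Ergodic Theory and Dynamical Systems* **19**(5): 1295–1308.

Katz, J. and Trevisan, L. (2000). On the efficiency of local decoding procedures for error-correcting codes, *Proceedings of the 32nd ACM Symposium on Theory of Computing*, pp. 80–86.

Krause, B. and Sun, Y.-C. (2025). Quantitative convergence for sparse ergodic averages in $L^1$, arXiv:2504.12510.

Krzyżak, A. (1993). Identification of nonlinear block-oriented systems by the recursive kernel estimate, *Journal of the Franklin Institute* **330**(3): 605–627.

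LaVictoire, P. (2009). An $L^1$ ergodic theorem for sparse random subsequences, *Mathematical Research Letters* **16**(5): 849–859.

McDiarmid, C. (1989). On the method of bounded differences, *in* J. Siemons (Ed.), *Surveys in Combinatorics*, Cambridge University Press, Cambridge, pp. 148–188.

Mondal, S., Roy, M. and Wierdl, M. (2022). Sublacunary sequences that are strong sweeping out, arXiv:2210.15894.

Stein, E.M. and Weiss, N.J. (1969). On the convergence of Poisson integrals, *Transactions of the American Mathematical Society* **140**: 35–54.

Śliwiński, P., Hasiewicz, Z. and Wachel, P. (2013). A simple scheme for semi-recursive identification of Hammerstein system nonlinearity by Haar wavelets, *International Journal of Applied Mathematics and Computer Science* **23**(3): 507–520.

Walk, H. (2001). Strong universal pointwise consistency of recursive regression estimates, *Annals of the Institute of Statistical Mathematics* **53**(4): 691–707.

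## Appendix A. Proof of Lemma 1

The estimation point serves as the martingale variable. Let $\mathsf E_c$ denote Lebesgue averaging over cells of level $c$. Put $\mathsf E_{-1}=0$ and $\Delta_c=\mathsf E_c-\mathsf E_{c-1}$. Define

$$n_a=|\{l\le k:K(l)\le a\}|,\qquad n_{-1}=0,\qquad w_a=n_a2^{-a}.$$

Geometric summation gives

$$\sum_{a\ge0}w_a=2H_k,\qquad \sum_{a\ge0}2^{-a}J(n_a)=2H_k(J). \tag{A1}$$

Since $K$ is nondecreasing, $S_k=\sum_aS^{(a)}$, where

$$S^{(a)}(x)=D_{A_a(x)}(n_a;J)-D_{A_a(x)}(n_{a-1};J).$$

The quantity $D_A$ is additive in $A$. Hence, for $0\le r\le a$,

$$\mathsf E_{a-r}S^{(a)}(x)=2^{-r}\big[D_{A_{a-r}(x)}(n_a;J)-D_{A_{a-r}(x)}(n_{a-1};J)\big].$$

Apply the hypothesis at level $a-r$. Its right-hand side is nondecreasing in $n$, so

$$\|\mathsf E_{a-r}S^{(a)}\|_p^p\le2^p\,2^{-r(p-1-\gamma)}T_a,\qquad T_a=\alpha2^{-a}J(n_a)+\beta_0w_a+\beta w_a^{1+\gamma}.$$

Also $\|\Delta_{a-r}S^{(a)}\|_p\le2\|\mathsf E_{a-r}S^{(a)}\|_p$ and $S^{(a)}=\sum_{r=0}^a\Delta_{a-r}S^{(a)}$.

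For fixed $r$, the functions $\Delta_{a-r}S^{(a)}$, $a\ge r$, are the successive increments of a martingale. Such increments satisfy $\|\sum d_a\|_p^p\le C_p\sum\|d_a\|_p^p$ for $1<p\le2$ (von Bahr and Esseen, 1965). Summing over $r$ by the triangle inequality gives

$$\|S_k\|_p\le C\sum_{r\ge0}2^{-r(p-1-\gamma)/p}\Big(\sum_aT_a\Big)^{1/p}.$$

The series in $r$ converges, and (A1) bounds $\sum_aT_a$ as required. ∎

## Appendix B. Predictable marks

In Appendices B and C, $N$ runs through the powers of two, and

$$a_N=4\log_2N,\qquad w=N2^{-a},\qquad W=\lceil6\Lambda w+30\log_2N\rceil .$$

Thus $W\le C(1+w)\log N$ for $N\ge2$. A bound at a given $n$ is obtained from the least $N\ge n$, at the cost of a constant factor.

**Elementary bounds.** We have $Q_1(a,n;J)\le2J(n)$. For $1\le p\le2$, Hölder's inequality gives

$$Q_p\le Q_1^p,\qquad Q_p\le Q_1^{2-p}Q_2^{p-1}\le Q_1+Q_2. \tag{B1}$$

Let $v_l=(1_A(x_l)-P(A))_{A\in\mathcal D_a}$. The $\ell^1$ norm and the squared $\ell^2$ norm of $v_l$ are both at most $2$. Define

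$$U(a,n;J)=2\sum_{\substack{l'<l\le n\\ l,l'\in J}}\langle v_{l'},v_l\rangle,\qquad U^*(a,N;J)=\max_{n\le N}|U(a,n;J)|.$$

Expanding the square gives

$$Q_2(a,n;J)\le2J(n)+|U(a,n;J)|. \tag{B2}$$

For nonrandom $J$, the sequence $U(a,n;J)$ is a martingale in $n$. Its summands are orthogonal, and $E\langle v_{l'},v_l\rangle^2\le2\Lambda2^{-a}$. Doob's inequality therefore yields

$$EU^*(a,N;J)\le C2^{-a/2}J(N). \tag{B3}$$

**Cell occupancy.** Let $G_N$ be the event that, at each level $a\le a_N$, no cell contains more than $W$ of $x_1,\dots,x_N$. A binomial variable $X$ satisfies $\Pr\{X\ge u\}\le2^{-u}$ for $u\ge6EX$. There are fewer than $2N^4$ cells to consider, so

$$\Pr(G_N^c)\le2N^{-26}. \tag{B4}$$

The probability that two of these inputs share a cell of level $a_N$ is at most $\Lambda N^{-2}$. Almost surely, then, for all large $N$, the event $G_N$ holds and there is no such pair. In that case $|D_A|\le1$ at all levels above $a_N$, and so

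$$Q_p(a,n;J)\le2J(n)\qquad\text{for all }J,\ n\le N,\ a>a_N. \tag{B5}$$

**Proof of Lemma 2.** For predictable $J$, the sequence $U(a,n;J)$ is still a martingale. Stop it when some cell count first exceeds $W$. Before that time $|D_A|\le W$, so the increments of the stopped martingale are bounded by $4W$. The maximal form of Azuma's inequality gives

$$\Pr\big(\{U^*(a,N;J)>WN^{3/5}\}\cap G_N\big)\le2\exp(-N^{1/5}/32).$$

Take a union bound over $t,i\le N$ and $a\le a_N$. Almost surely, for all $N$ beyond some $N_0$ and all these indices,

$$U^*(a,N;J_{t,i})\le WN^{3/5}\le CN(1+w^{3/4}),$$

where we used $w\le N$. Now apply (B2), and use (B5) for $a>a_N$.

If $i>N$, there are no marks up to time $N$. If $t>N$ or $N\le N_0$, then $Q_2\le4n^2\le4\max\{t,N_0\}\,n$. ∎

## Appendix C. Stationary marks

The law of the noise may be adapted to the record, so (B3) cannot be used directly. We prove that it has a substitute, valid for all marked sets simultaneously, after averaging over time shifts. Stationarity then converts shift averages into expectations, as in Calderón's transference principle. The random thinning below is a device familiar from lower bounds for locally decodable codes (cf. Katz and Trevisan, 2000).

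Define

$$\Psi(a,N;J)=\max_{n\le N}\big[Q_{5/4}(a,n;J)-4J(n)\big]_+ .$$

By (B1) and (B2),

$$\Psi\le U^*,\qquad \Psi\le(2N)^{3/4}(U^*)^{1/4}. \tag{C1}$$

Write $J-s$ for the shifted set. The statistics use only its part in $[1,N]$.

**Lemma C1.** *For almost every record there is an $N_0$ such that, for all $N\ge N_0$, all $a\le a_N$ and all $J\subset[1,2N]$,*

$$\frac1N\sum_{s=0}^{N-1}U^*(a,N;J-s)\le(1+w)N^{9/10}, \tag{C2}$$

$$\frac1N\sum_{s=0}^{N-1}\Psi(a,N;J-s)\le C2^{-a/2}|J|+C(1+w)^{1/4}|J|^{3/2}N^{-1/2}\log N. \tag{C3}$$

*Proof.* We use McDiarmid's (1989) inequality. If a function $g$ of $N$ independent variables changes by at most $c$ when one variable is changed, then

$$\Pr\{g>Eg+c\sqrt{N\tau}\}\le e^{-2\tau}. \tag{C4}$$

**Capping the cells.** Fix $N$ and $a$. Both statistics are functions of the disjoint sets $I_A=\{l\le N:x_l\in A\}$. They make sense for any disjoint family, on setting $v_l=(1\{l\in I_A\}-P(A))_A$, and they are always at most $6N^2$.

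Replace each $I_A$ by its first $W$ elements. This changes nothing on $G_N$. By (B4), it changes the expectation of either statistic by at most $CN^{-24}$.

Changing one input changes the capped family by at most four *elementary operations*. Each operation removes an index from one set or inserts an unassigned index into one set. Removals can be performed first, so all sets keep size at most $W$. In particular, $|D_A|\le W$ throughout.

**Proof of (C3).** An operation on the index $l$ affects $\Psi(a,N;J-s)$ only if $l+s\in J$. This happens for at most $|J|$ shifts. For each such shift and each $n$, it changes one $D_A$ by at most $1$. It therefore changes $\Psi$ by at most $2W^{1/4}$.

The capped shift average thus satisfies (C4) with $c=8W^{1/4}|J|/N$. By (C1) and (B3), its expectation is at most $C2^{-a/2}|J|+CN^{-24}$.

There are at most $(2N)^h$ sets of size $h$. Take $\tau=2h\log(2N)$ for these sets. The failure probabilities are summable over $h\ge1$, $a\le a_N$ and $N$. The resulting deviation is at most

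$$CW^{1/4}h^{3/2}N^{-1/2}\sqrt{\log N}.$$

This proves (C3); the case of empty $J$ is trivial.

**Proof of (C2).** Put $q=N^{-1/4}$. Call $T\subset[1,2N]$ *thin* if

$$|T|\le4qN,\qquad |T\cap(T+d)|\le8q^2N\quad\text{for all }d\ne0.$$

An operation on the index $l$ and the cell $A$ changes $U^*(a,N;T-s)$ by at most

$$2\sum_{l'\le N,\ l'\ne l}1_T(l+s)1_T(l'+s)\big(1\{l'\in I_A\}+P(A)\big).$$

For thin $T$, the average of this expression over $s$ is at most $32q^2W$. So (C4) applies with $c=128q^2W$.

There are at most $(2N+1)^{4qN}$ thin sets. Take $\tau=4qN\log(2N+1)$ and use (B3). Almost surely, for all large $N$, all $a\le a_N$ and all thin $T$,

$$\frac1N\sum_sU^*(a,N;T-s)\le C\big(2^{-a/2}qN+q^{5/2}WN\sqrt{\log N}\big). \tag{C5}$$

Now fix such a record and an arbitrary $J\subset[1,2N]$. Form $T$ by keeping each element of $J$ independently with probability $q$. Since $U$ has only off-diagonal terms,

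$$E_TU(a,n;T-s)=q^2U(a,n;J-s).$$

It follows that $U^*(a,N;J-s)\le q^{-2}E_TU^*(a,N;T-s)$.

The size of $T$ is binomial with mean at most $2qN$. For $d\ne0$, split the pairs $\{l,l+d\}$ into two matchings. Then $|T\cap(T+d)|$ is a sum of two binomial variables, each with mean at most $2q^2N$. By Chernoff's bound, $T$ is thin except with probability at most $CNe^{-c'\sqrt N}$, for an absolute $c'>0$.

Using (C5), we bound the left-hand side of (C2) by

$$C\big(\sqrt w\,N^{3/4}+WN^{7/8}\sqrt{\log N}+1\big).$$

This is at most $(1+w)N^{9/10}$ for large $N$. ∎

**Proof of Lemma 3.** Fix a record satisfying Lemma C1, and enlarge $N_0$ so that (B5) also holds for $N\ge N_0$. All expectations from now on are over the noise. For a stationary random set $J$, the sets $(J-s)\cap[1,N]$ all have the same law. Hence (C2) gives

$$EU^*(a,N;J)\le(1+w)N^{9/10}\qquad(N\ge N_0,\ a\le a_N). \tag{C6}$$

(i) By Markov's inequality,

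$$\Pr\{U^*(a,N;J)>(1+w)N^{19/20}\}\le N^{-1/20}.$$

This is summable over $a\le a_N$ and dyadic $N$. Moreover, $(1+w)N^{19/20}\le N(1+w^{19/20})$. The claim follows from the Borel–Cantelli lemma, (B2) and (B5). The bound $Q_2\le4n^2$ covers the finitely many remaining $N$.

(ii) Define

$$\Psi_t(a,N)=
\begin{cases}
\Psi(a,N;J_t),&N\ge2^{100t},\\
\Psi(a,N;J_t)\,1\{J_t(N)\le2^{-t}N\},&N<2^{100t}.
\end{cases}$$

Note that $\Psi_t=0$ when $N<2^t$. By (8), for all large $t$ we have $J_t(N)\le2^{-t}N$ for every $N$. So, almost surely, $\Psi_t(a,N)=\Psi(a,N;J_t)$ for all $a$, except for finitely many pairs $(t,N)$. Put

$$X_t=\sum_{N\ge\max\{N_0,2^t\}}\ \sum_{a\le a_N}\frac{\Psi_t(a,N)}{N[1+(2^{-t}w)^{\gamma_0}]}.$$

We show that $\sum_t2^tEX_t<\infty$. Since $w\le N$,

$$\frac{(1+w)^{1/4}}{1+(2^{-t}w)^{\gamma_0}}\le2\cdot2^{t/4}N^\delta. \tag{C7}$$

*The range $N\ge2^{100t}$.* By (C1), (C6) and Jensen's inequality,

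$$E\Psi_t\le C(1+w)^{1/4}N^{1-1/40}.$$

By (C7), this range contributes to $EX_t$ at most

$$C2^{t/4}\sum_{N\ge2^{100t}}N^{\delta-1/40}\log N\le C2^{-7t/4}.$$

*The range $2^t\le N<2^{100t}$.* Call a window $[s+1,s+N]$, with $0\le s<N$, *good* if it contains at most $2^{-t}N$ elements of $J_t$. All good windows lie in the union of the first and the last good one.

Let $J'$ be the part of $J_t$ in that union, or the empty set if no window is good. Then $|J'|\le\min\{J_t(2N),2^{1-t}N\}$, and $J'$ agrees with $J_t$ on every good window. Apply (C3) to $J'$ and use stationarity. This gives

$$E\Psi_t(a,N)\le C2^{-a/2}N\pi_t+C(1+w)^{1/4}2^{-3t/2}N\log N .$$

Because $\gamma_0<1/2$, the first term contributes to $EX_t$ at most

$$C\pi_t\sum_{a\ge0}2^{-a(1/2-\gamma_0)}\sum_{N\ge2^t}(2^{-t}N)^{-\gamma_0}\le C\pi_t .$$

For the second term, there are at most $C(t+1)^2$ pairs $(a,N)$. In this range $N^\delta\le2^{t/10}$ and $\log N\le C(t+1)$. By (C7), its contribution is at most $C(t+1)^32^{-23t/20}$.

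Altogether,

$$EX_t\le C\big[\pi_t+2^{-7t/4}+(t+1)^32^{-23t/20}\big].$$

Since $\sum2^t\pi_t<\infty$, we have $\sum2^tX_t<\infty$ almost surely.

Finally, given $n$, let $N$ be the least power of two with $N\ge n$. Suppose that $N\ge N_0$, that $a\le a_N$, and that $(t,N)$ is not exceptional. The definitions of $\Psi$ and $X_t$ give

$$Q_{5/4}(a,n;J_t)\le4J_t(n)+4X_t\,n\big[1+(n2^{-a-t})^{\gamma_0}\big].$$

For $N\ge N_0$ and $a>a_N$, use (B5). In the remaining cases $n$ is bounded, so (B1) gives

$$Q_{5/4}(a,n;J_t)\le[2J_t(n)]^{5/4}\le CJ_t(n).$$

The lemma follows with $Y_t=4X_t$. ∎
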